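# Beyond the 1/H Barrier: Learning Finite-Horizon LQ Control from Rollout Costs at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy gradient over a single stationary gain solves a linear-quadratic (LQ) problem of horizon $H$ only up to an error of order $1/H$. From rollout costs, the guarantee of Chen and Hu reaches this level with $\widetilde O(H^2)$ rollouts. We remove the error floor and determine the sample complexity in $H$ and the accuracy $\epsilon$, up to logarithms. A learner that sees only the total cost of each rollout can find an $\epsilon$-optimal policy with $\widetilde O(1+1/(H\epsilon))$ rollouts. A matching lower bound holds even for learners that observe every state. The learned policy is stationary except in logarithmically many final steps. Its stationary part comes from policy gradient, and its final gains come from an identity for the *variance* of the rollout cost. With bounded exploration and only noisy values of the expected cost, passing the floor requires $H$ times as many queries, up to logarithms.

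## 1 Introduction

The linear-quadratic regulator (LQR) is a standard setting in which to ask how much data is needed to learn a controller. With a known model, Riccati equations give the optimal gains [1]. With an unknown model and observed states, certainty equivalence has a loss quadratic in the estimation error [14].

Derivative-free policy optimization works with costs instead. For the infinite-horizon problem, Fazel et al. [5] proved global convergence, and Malik et al. [13] obtained $\widetilde O(\epsilon^{-2})$ one-point evaluations. Rates of $\widetilde O(\epsilon^{-1})$ are available when the estimator uses visited states [8, 15] or evaluates two policies with the same randomness [11, 13]. All of these results learn a stationary gain.

Over a finite horizon, the optimal gain depends on time. Hambly, Xu and Yang [7] learn all $H$ gains, with a separate batch of rollouts for each. Zhang and Başar [19] learn them backward in time. In general Markov decision processes, observing only the total cost forces an exponential dependence on $H$ [20].

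The closest work is that of Chen and Hu [4], who optimize one stationary gain, called a *simple policy*. Their convergence rate does not depend on $H$, but their bounds have a residual of order $1/H$ [4, Theorems 4.1 and 4.3]. To reach accuracy $\epsilon$ from rollout costs, their theorem requires $H$ of order at least $1/\epsilon$ and uses $\widetilde O(\epsilon^{-2})$ rollouts. The residual comes from the last few steps. These are hard to learn because they change the total cost by $O(1)$, while the total fluctuates by order $\sqrt H$.

We therefore ask: *can the final steps be learned from total costs as efficiently as from full trajectories?*

We show that they can. If $H$ is at least a constant multiple of $\log(1/\epsilon)$, then

$$O\Big(\big(1+\tfrac1{H\epsilon}\big)\log^2\tfrac1\epsilon\,\log\tfrac1\delta\Big)$$

rollouts give an $\epsilon$-optimal policy with probability $1-\delta$ (Theorem 4.1). At accuracy $1/H$, this replaces $\widetilde O(H^2)$ rollouts by $O(\log^2H)$. The bound also holds far below that accuracy, where no stationary policy suffices in general. Proposition 4.2 covers shorter horizons, and Theorem 5.1 gives the lower bound. Finite eighth moments replace the sub-Gaussian assumption of [4].

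The method repeats a two-step perturbation throughout the episode, so that one rollout contains many copies of the same experiment. Expected costs alone cannot exploit this to learn the final gains. Potential-based shaping [16], an ambiguity also familiar in inverse LQR [18], can change those gains while leaving the mean effect of perturbations in the middle of the episode unchanged. We prove that the variance resolves this ambiguity. Variance formulas for LQ costs are known [2], and the use of fluctuations to recover a response is in the spirit of fluctuation–dissipation relations [9]. The new ingredient is an exact, stable inversion that does not require the noise distribution to be known.

**Organization.** Section 2 states the problem. Section 3 recovers the final gains from rollout moments. Section 4 gives the algorithm and the main theorem, Section 5 proves lower bounds, and Section 6 concludes. Supporting estimates are in the appendices.

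**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard bases of $\mathbb R^k$ and $\mathbb R^d$ are $(e_i)$ and $(f_j)$. For vectors $y,z$, let $y\odot z:=yz^\top+zy^\top$.

## 2 Problem set-up

Let $x_{h+1}=Ax_h+Bu_h+w_h$, with $x_h\in\mathbb R^d$ and $u_h\in\mathbb R^k$. A policy $\mathbf K=(K_0,\dots,K_{H-1})$ applies $u_h=-K_hx_h$. Define

$$T(\mathbf K):=\sum_{h=0}^{H-1}\big(x_h^\top Qx_h+u_h^\top Ru_h\big),\qquad J_H(\mathbf K):=\frac{\mathbb E\,T(\mathbf K)}{H}.$$

Let $C_H^\star$ be the minimum of $J_H$, which is also the optimum over all adapted controls. A policy is *$\epsilon$-optimal* if $J_H(\mathbf K)\le C_H^\star+\epsilon$. For a constant gain $K$, we write $T(K)$ and $C_H(K)$ for the total and time-average costs. If $A_K:=A-BK$ is Schur stable, $K$ is *stabilizing* and $C(K):=\lim_H C_H(K)$.

In a *rollout*, the learner submits a policy and receives one independent sample of $T(\mathbf K)$. It sees no states and no stage costs. As in [7], submitted policies may depend on time.

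**Assumption 2.1.** *The $w_h$ are i.i.d. copies of a centered vector $w$ with covariance $W$, and are independent of $x_0$. We have $Q,R,W\succ0$ and $B\ne0$. The learner is given a stabilizing gain $K^{(0)}$ and a number $\kappa\ge2$ that bounds*

$$d,\ k,\ \|A\|,\ \|B\|^{\pm1},\ \|Q^{\pm1}\|,\ \|R^{\pm1}\|,\ \|W^{-1}\|,\ \|w\|_{L^8},\ \|x_0\|_{L^8},\ C(K^{(0)}).$$

If $B=0$, zero control is optimal. We do not assume controllability.

Throughout, $X\lesssim Y$ means $X\le\kappa^pY$ for an absolute constant $p$. *Sufficiently small* means at most $\kappa^{-p}$ for a large enough absolute $p$. We take $\epsilon,\delta\in(0,1/2]$.

For a policy $\mathbf K$, put $A_h:=A-BK_h$ and $\Sigma_h:=\mathbb E[x_hx_h^\top]$. Its second moments and value matrices satisfy

$$\Sigma_{h+1}=A_h\Sigma_hA_h^\top+W,\qquad P_h=Q+K_h^\top RK_h+A_h^\top P_{h+1}A_h,\tag{2.1}$$

with $P_H=0$. For a stabilizing $K$, let $\Sigma_K,P_K$ be the fixed points, and set $E_K:=RK-B^\top P_KA_K$. Denote the finite-horizon optimum by $(K_h^\star,P_h^\star)$ and the average-cost optimum by $K^\star$. We abbreviate

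$$P:=P_{K^\star},\quad \Sigma:=\Sigma_{K^\star},\quad S:=R+B^\top PB,\quad F:=A_{K^\star},\quad F_\Delta:=F-B\Delta.$$

We use two known results. The first is classical [1].

**Lemma 2.1.** *We have $E_{K^\star}=0$, $K_{H-1}^\star=0$, and $Q\preceq P_h^\star\preceq P$ for $h<H$. For every policy,*

$$H\big(J_H(\mathbf K)-C_H^\star\big)=\sum_{h=0}^{H-1}\operatorname{Tr}\big((K_h-K_h^\star)^\top(R+B^\top P_{h+1}^\star B)(K_h-K_h^\star)\Sigma_h\big).\tag{2.2}$$

The second goes back to [5]. For this setting, see [4, Appendix A, Lemmas B.1–B.2, and the perturbation bound in the proof of Lemma B.3]. Let $\mathcal K_0$ be the set of stabilizing gains with $C(K)\le2\kappa$.

**Lemma 2.2.** *There is a fixed power $\beta\ge2$ of $\kappa$ such that, with $\rho:=1-1/\beta$, every $K\in\mathcal K_0$ satisfies:*

1. *$\nabla C(K)=2E_K\Sigma_K$ and $\|A_K^t\|\le\beta\rho^t$. The Frobenius norms of $K,P_K,\Sigma_K,\nabla C(K)$ are at most $\beta$.*
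2. *$\kappa^{-2}\|K-K^\star\|_F^2\le C(K)-C(K^\star)\le\beta\|\nabla C(K)\|_F^2$.*
3. *If $\|\Delta\|_F\le1/\beta$, then $K+\Delta$ is stabilizing and $C(K+\Delta)\le C(K)+\langle\nabla C(K),\Delta\rangle+\frac\beta2\|\Delta\|_F^2$.*

For $H\ge3$, keeping the terms $h=1$ and $h=H-1$ in (2.2) gives

$$\inf_K C_H(K)-C_H^\star\ge\frac{\|K_1^\star\|_F^2}{2\kappa^2H}.\tag{2.3}$$

Since $K_1^\star\to K^\star$ as $H\to\infty$, stationary policies cannot avoid the $1/H$ floor when $K^\star\ne0$.

## 3 Bridging rollout moments and the finite-horizon optimum

We first identify the quantities that determine the final gains. We then define two statistics that rollouts estimate efficiently, and show that they determine those quantities.

### 3.1 The terminal boundary layer

For $\vartheta=(F,B,S)$ and symmetric $D$, define

$$\mathcal G_\vartheta(D):=-(S-B^\top DB)^{-1}B^\top DF,\qquad \mathcal D_\vartheta(D):=F^\top DF-F^\top DB\,\mathcal G_\vartheta(D).$$

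Let $D_j:=P-P_{H-j}^\star$ and $\Delta_j:=K_{H-1-j}^\star-K^\star$. Because $E_{K^\star}=0$, the gain $K^\star+\Delta$ followed by the value matrix $P-D_j$ has value matrix

$$P+\Delta^\top S\Delta-F_\Delta^\top D_jF_\Delta.\tag{3.1}$$

Minimizing over $\Delta$ gives

$$\Delta_j=\mathcal G_\vartheta(D_j),\qquad D_{j+1}=\mathcal D_\vartheta(D_j),\qquad D_0=P.\tag{3.2}$$

The last optimal gain is zero, so it suffices to know $K^\star$ and the *boundary data* $(F,B,S,D_1)$.

**Lemma 3.1.** *Let $\alpha:=\sigma_{\min}(Q)/(2\|P\|)$, so that $\alpha\gtrsim1$.*

1. *$\|\Delta_j\|\lesssim(1-\alpha)^j$.*
2. *Run (3.2) from $j=1$ with boundary data having a sufficiently small error $\zeta$, where $\widehat S,\widehat D_1$ are symmetric. Then $\|\widehat\Delta_j-\Delta_j\|\lesssim\zeta(1-\alpha/2)^j$ for $j\ge1$.*
3. *If $\max_h\|K_h-K_h^\star\|$ is sufficiently small, then $H(J_H(\mathbf K)-C_H^\star)\lesssim\sum_h\|K_h-K_h^\star\|_F^2$.*

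The proof is in Appendix A. Thus $K^\star$ is needed to accuracy $\sqrt\epsilon$, but the boundary data only to accuracy $\min\{1,\sqrt{H\epsilon}\}$.

### 3.2 Mean and variance responses

Call a family of policies *regular* if $\|K_h\|,\|P_h\|\lesssim1$ uniformly. For symmetric $Z,Y$, put

$$\varphi(Z,Y):=\operatorname{Var}(w^\top Zw)+4\operatorname{Tr}\big(ZWZ(Y-W)\big).$$

**Lemma 3.2.** *For every policy,*

$$\mathbb E\,T=\operatorname{Tr}(P_0\Sigma_0)+\sum_{h=1}^H\operatorname{Tr}(P_hW),\tag{3.3}$$

$$\operatorname{Var}T=\operatorname{Var}(x_0^\top P_0x_0)+\sum_{h=1}^H\Big(\varphi(P_h,\Sigma_h)+4\,\mathbb E[(w^\top P_hw)w^\top]P_h\,\mathbb Ex_h\Big).\tag{3.4}$$

*For regular policies, $\|x_h\|_{L^8}\lesssim1$ and $\|T-\mathbb ET\|_{L^4}\lesssim\sqrt H$.*

*Proof.* Telescoping with (2.1) gives

$$T=x_0^\top P_0x_0+\sum_{h=0}^{H-1}\big(w_h^\top P_{h+1}w_h+2w_h^\top P_{h+1}A_hx_h\big).$$

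After their means are subtracted, these $H+1$ terms are martingale differences $M_i$. Adding their means and variances proves (3.3) and (3.4).

For $h<H$, we have $P_h\succeq Q$ and $A_h^\top P_{h+1}A_h\preceq P_h-Q$. For regular policies it follows that $\|A_{t-1}\cdots A_s\|\lesssim\lambda^{t-s}$, with $1-\lambda\gtrsim1$. Minkowski's inequality bounds $\|x_h\|_{L^8}$, so $\|M_i\|_{L^4}\lesssim1$. Burkholder's inequality [6], in the form $\|\sum M_i\|_{L^4}^2\le c\sum\|M_i\|_{L^4}^2$, completes the proof. □

Fix a spacing $\ell\ge2$ with $H\ge8\ell$, and let $q:=\lfloor H/(2\ell)\rfloor-1\ge H/(4\ell)$. The *probing policy* $K[\Delta,\Delta']$ uses $K+\Delta$ at times $2j\ell$ and $K+\Delta'$ at times $2j\ell+1$, for $j=1,\dots,q$. At all other times it uses $K$.

We compare it with a single probe at times $0,1$ on the time axis $\mathbb Z$. Let $P_t^\circ,\Sigma_t^\circ$ solve (2.1) for that gain sequence, with $P_t^\circ=P_K$ for $t\ge2$ and $\Sigma_t^\circ=\Sigma_K$ for $t\le0$. Define the *mean response* and *variance response*

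$$\mu_K(\Delta,\Delta'):=\sum_{t\in\mathbb Z}\operatorname{Tr}\big((P_t^\circ-P_K)W\big),$$

$$\nu_K(\Delta,\Delta'):=\sum_{t\in\mathbb Z}\big(\varphi(P_t^\circ,\Sigma_t^\circ)-\varphi(P_K,\Sigma_K)\big).$$

To compute them, set

$$G(\Delta):=\Delta^\top(R+B^\top P_KB)\Delta+\Delta^\top E_K+E_K^\top\Delta,\qquad Z:=G(\Delta)+A_{K+\Delta}^\top G(\Delta')A_{K+\Delta}.$$

Then $P_1^\circ=P_K+G(\Delta')$ and, for $t\ge0$,

$$P_{-t}^\circ-P_K=(A_K^\top)^tZA_K^t,\qquad \Sigma_{t+2}^\circ-\Sigma_K=A_K^t(\Sigma_2^\circ-\Sigma_K)(A_K^\top)^t.\tag{3.5}$$

Both series therefore converge to polynomials of total degree at most eight in $(\Delta,\Delta')$. Summing the first gives

$$\mu_K(\Delta,\Delta')=\operatorname{Tr}(G(\Delta)\Sigma_K)+\operatorname{Tr}(G(\Delta')\Sigma_1^\circ).\tag{3.6}$$

In particular, a central difference of any size gives the exact gradient:

$$\langle\nabla C(K),\Delta\rangle=\tfrac12\big(\mu_K(\Delta,0)-\mu_K(-\Delta,0)\big).\tag{3.7}$$

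**Lemma 3.3.** *There is $\ell_0\lesssim1$ such that the following holds for $\ell\ge\ell_0$, $K,\widetilde K\in\mathcal K_0$ and $\|\Delta\|_F,\|\Delta'\|_F\le1$. The probing policies are regular. With $T':=T(K[\Delta,\Delta'])$ and the responses evaluated at $(\Delta,\Delta')$,*

$$\Big|\frac{\mathbb ET'-\mathbb ET(K)}q-\mu_K\Big|+\Big|\frac{\operatorname{Var}T'-\operatorname{Var}T(K)}q-\nu_K\Big|\lesssim\rho^{\ell/4},\tag{3.8}$$

$$|\mu_K-\mu_{\widetilde K}|+|\nu_K-\nu_{\widetilde K}|\lesssim\|K-\widetilde K\|.\tag{3.9}$$

The proof is in Appendix B.

**Lemma 3.4.** *In the setting of Lemma 3.3, let $0<\zeta\le1$ and $\ell\ge\kappa^p\log(2/\zeta)$, for a large enough absolute $p$. With probability $1-\delta$, the values $\mu_K(\Delta,\Delta')$ and $\nu_K(\Delta,\Delta')$ can be estimated to accuracy $\zeta$ using, respectively,*

$$\lesssim\Big(1+\frac{\ell^2}{H\zeta^2}\Big)\log\frac1\delta\qquad\text{and}\qquad\lesssim\frac{\ell^2}{\zeta^2}\log\frac1\delta\quad\text{rollouts}.$$

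*Proof.* The bias in (3.8) is at most $\zeta/2$. It remains to estimate two means, or two variances, to accuracy $q\zeta/4\ge H\zeta/(16\ell)$.

For a variable of variance $\sigma^2$, the median-of-means estimator has error at most $t$ with probability $1-\delta$ after $O((1+\sigma^2/t^2)\log(1/\delta))$ samples [12]. For a mean, apply it to the total cost, where $\sigma^2\lesssim H$. For a variance, apply it to half the squared difference of two independent total costs, where $\sigma^2\lesssim H^2$. Both bounds on $\sigma^2$ come from Lemma 3.2. □

Variance responses are less accurate than mean responses by a factor $\sqrt H$. This is exactly the slack that Lemma 3.1 allows for the boundary data.

### 3.3 Recovering the boundary data

Two transformations preserve both responses and all optimal gains:

$$(x_0,w,Q,R)\mapsto(\sqrt s\,x_0,\sqrt s\,w,Q/s,R/s),\qquad (A,B)\mapsto(-A,-B).$$

Using the first with $s=S_{11}$, we normalize $S_{11}=1$. This replaces $\kappa$ by a fixed power of itself and requires no action by the learner.

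We work at $K^\star$ and take the second perturbation to be $e_1a^\top$, with $a\in\mathbb R^d$. Let $X(\Delta):=F_\Delta\Sigma F_\Delta^\top-F\Sigma F^\top$. By (3.6),

$$\mu_{K^\star}(\Delta,e_1a^\top)=\operatorname{Tr}(\Delta^\top S\Delta\Sigma)+a^\top\big(\Sigma+X(\Delta)\big)a.\tag{3.10}$$

Let $\xi:=\sum_{t\ge0}F^tw_t$, which has the stationary state distribution, and set

$$\Gamma(Y):=\mathbb E[(\xi^\top Y\xi)\xi\xi^\top]-\operatorname{Tr}(Y\Sigma)\Sigma.$$

Write the part of $\nu_{K^\star}(\Delta,e_1a^\top)$ of degree two in $a$ as $a^\top\mathcal N(\Delta)a$, with $\mathcal N(\Delta)$ symmetric. Put $U:=\mathcal N(0)$.

**Lemma 3.5** (Variance identity)**.** *The part of $\nu_{K^\star}(0,e_1a^\top)$ of degree four is $\operatorname{Var}((a^\top\xi)^2)$. Moreover,*

$$4\big(WPX(\Delta)+X(\Delta)PW\big)=\mathcal N(\Delta)-U-F_\Delta UF_\Delta^\top+FUF^\top-2F_\Delta\Gamma(\Delta^\top S\Delta)F_\Delta^\top.\tag{3.11}$$

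*Proof.* Write $\xi=F\xi'+w_0$, where $\xi'$ is a copy of $\xi$ independent of $w_0$. Conditioning on $\xi'$ and using $\mathbb E\xi'=0$ gives, for symmetric $Y$,

$$\operatorname{Var}(\xi^\top Y\xi)=\varphi(Y,\Sigma)+\operatorname{Var}(\xi^\top F^\top YF\xi)=\sum_{t\ge0}\varphi\big((F^\top)^tYF^t,\Sigma\big).\tag{3.12}$$

Since $\varphi(\cdot,\Sigma)$ is a quadratic form, there is a symmetric $V'$ with

$$\varphi(P+Y,\Sigma)=\varphi(P,\Sigma)+\operatorname{Tr}(V'Y)+\varphi(Y,\Sigma).$$

Set $V:=\sum_{t\ge0}F^tV'(F^\top)^t$, $\Pi:=\sum_{t\ge0}(F^\top)^tPWPF^t$ and $b_1:=Be_1$. For this probe,

$$P_1^\circ=P+aa^\top,\qquad \Sigma_1^\circ=\Sigma+X,\qquad Z=\Delta^\top S\Delta+F_\Delta^\top aa^\top F_\Delta,$$

where $X=X(\Delta)$. By (3.5) and (3.12), the ranges $t\le0$, $t=1$ and $t\ge2$ contribute the three lines of

$$\begin{aligned}\nu_{K^\star}(\Delta,e_1a^\top)={}&\operatorname{Tr}(VZ)+\operatorname{Var}(\xi^\top Z\xi)\\&+a^\top V'a+\varphi(aa^\top,\Sigma)+4\operatorname{Tr}\big((P+aa^\top)W(P+aa^\top)X\big)\\&+4\operatorname{Tr}\Big(\Pi\big[(F-b_1a^\top)(\Sigma+X)(F-b_1a^\top)^\top-F\Sigma F^\top\big]\Big).\end{aligned}$$

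At $\Delta=0$, the quartic part is $\operatorname{Var}((a^\top F\xi)^2)+\varphi(aa^\top,\Sigma)$. The first claim follows from (3.12).

With $\omega:=4b_1^\top\Pi b_1$, the quadratic part is

$$\mathcal N(\Delta)=F_\Delta VF_\Delta^\top+2F_\Delta\Gamma(\Delta^\top S\Delta)F_\Delta^\top+V'+4(WPX+XPW)+\omega(\Sigma+X).$$

Since $V=V'+FVF^\top$, we get $U=V+\omega\Sigma$. The unknowns $V$ and $\omega$ enter $\mathcal N(\Delta)-U$ only through

$$F_\Delta VF_\Delta^\top-FVF^\top+\omega X=F_\Delta UF_\Delta^\top-FUF^\top.$$

This proves (3.11). □

Let $\mathcal X$ be the set of pairs $(\Delta,a)$ whose $kd+d$ coordinates are nonnegative multiples of $1/8$ with sum at most one. It has at most $(kd+d+1)^8$ points, all with $\|\Delta\|_F,\|a\|\le1$.

**Lemma 3.6** (Stable reconstruction)**.** *Suppose $\mu_{K^\star}(\Delta,e_1a^\top)$ and $\nu_{K^\star}(\Delta,e_1a^\top)$ are given on $\mathcal X$ with a sufficiently small error $\zeta$. The procedure below returns $(\sigma F,\sigma B,S,D_1)$ with error $\lesssim\zeta$, for some $\sigma\in\{-1,1\}$.*

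*Proof.* We first describe the procedure for exact data.

*Step 1: coefficients.* Recover both polynomials by Newton's formula

$$\psi(y)=\sum_{|\mathbf n|\le8}(\partial^{\mathbf n}\psi)(0)\prod_i\binom{8y_i}{n_i},$$

where $\partial^{\mathbf n}$ is the forward difference with step $1/8$. It uses only values on $\mathcal X$. Equation (3.10) then gives $\Sigma$ and $X(\cdot)$. It also gives $S$, because $\mu_{K^\star}(yf_1^\top,0)=\Sigma_{11}\,y^\top Sy$.

*Step 2: dynamics.* Let $X_1$ be the linear part of $X$, and $X_2$ the symmetric bilinear map of its quadratic part. With $b_i:=Be_i$,

$$-X_1(e_if_j^\top\Sigma^{-1})=b_i\odot Ff_j,\qquad \frac2{\Sigma_{11}}X_2(e_if_1^\top,e_jf_1^\top)=b_i\odot b_j.\tag{3.13}$$

Choose $(r,i)$ maximizing $(b_i\odot b_i)_{rr}=2B_{ri}^2$. Then $B_{ri}^2\ge\|B\|^2/(kd)$. By the sign symmetry we may assume $B_{ri}>0$, and we obtain

$$b:=b_i=\frac{(b_i\odot b_i)f_r}{2B_{ri}}.$$

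The map $\mathcal R(Y):=\big(Yb-\tfrac12\operatorname{Tr}(Y)b\big)/\|b\|^2$ satisfies $\mathcal R(b\odot z)=z$. Applying it to (3.13) gives every column of $\Theta:=[F\ \ B]$. We then compute $W=\Sigma-F\Sigma F^\top$.

*Step 3: fourth moments.* Lemma 3.5 gives the polynomial

$$\mathbb E(a^\top\xi)^4=\operatorname{Var}((a^\top\xi)^2)+(a^\top\Sigma a)^2.$$

Its coefficients determine all fourth moments of $\xi$, and hence $\Gamma$. The right side of (3.11) is now known, so we have the polynomial map

$$\Lambda(\Delta):=MX(\Delta)+X(\Delta)M^\top,\qquad M:=WP.$$

*Step 4: continuation value.* Apply the linear operations in (3.13) to $\Lambda$ in place of $X$. For each column $z$ of $\Theta$, they give $Y_z:=Mb\odot z+b\odot Mz$. Hence

$$Mb=\tfrac12\mathcal R(Y_b),\qquad Mz=\mathcal R(Y_z-Mb\odot z).$$

This determines $\Theta^\top P\Theta=\Theta^\top W^{-1}M\Theta$. Its blocks give

$$D_1=F^\top PF+F^\top PB(S-B^\top PB)^{-1}B^\top PF.$$

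With inexact data, use the same formulas and symmetrize the matrices that should be symmetric. For sufficiently small $\zeta$, the selected index still has $B_{ri}^2\gtrsim1$. Fix that index.

The procedure then consists of a bounded number of maps. Each is either a polynomial map of bounded degree, with dimension and coefficients $\lesssim1$, or an inversion, or the square root of $B_{ri}^2$. The inverted quantities are $\Sigma$, $\Sigma_{11}$, $B_{ri}$, $\|b\|^2$, $W$ and $S-B^\top PB=R$, all with smallest singular value $\gtrsim1$. Every exact intermediate value has norm $\lesssim1$. The composition therefore has Lipschitz constant $\lesssim1$ on a ball of radius $\gtrsim1$ around the exact data. □

## 4 Boundary-Corrected Policy Gradient for Finite-Horizon LQR

For absolute constants $p_1,p_2$ chosen in the proof, set

$$\zeta_1:=\kappa^{-p_1}\sqrt\epsilon,\qquad \zeta_2:=\kappa^{-p_1}\min\{1,\sqrt{H\epsilon}\},\qquad \eta:=\frac1{\beta(\beta+1)},\qquad\gamma:=\frac\eta{4\beta},$$

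$$\ell:=\big\lceil\kappa^{p_2}\log\tfrac1\epsilon\big\rceil,\qquad L:=\big\lceil\kappa^{p_2}\log\big(2+\tfrac1{H\epsilon}\big)\big\rceil,\qquad\tau_n^2:=\frac{(1-\gamma)^n}{2\beta}.$$

Let $N$ be the least integer with $\kappa^3(1-\gamma)^N\le\zeta_1^2$. Geometrically decreasing gradient errors are also used in [3].

**Algorithm 1** Boundary-corrected policy gradient

1. For $n=0,\dots,N-1$, use (3.7) with $\Delta=e_if_j^\top$ and Lemma 3.4 to compute an estimate $g_n$ of $\nabla C(K^{(n)})$. Require Frobenius error at most $\tau_n$, with failure probability $\delta\,2^{n-N-1}$. Set $K^{(n+1)}=K^{(n)}-\eta g_n$.
2. Estimate both responses at $K^{(N)}$ on $\mathcal X$ to accuracy $\zeta_2$, with total failure probability $\delta/2$.
3. Apply Lemma 3.6 and then (3.2) to obtain $\widehat\Delta_1,\dots,\widehat\Delta_{L-1}$.
4. Return the policy

$$\widehat K_h=\begin{cases}K^{(N)},&h<H-L,\\K^{(N)}+\widehat\Delta_{H-1-h},&H-L\le h\le H-2,\\0,&h=H-1.\end{cases}$$

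If a computation is undefined, the algorithm returns $K^{(0)}$.

**Theorem 4.1.** *There is an absolute constant $p$ with the following property. Under Assumption 2.1, let $H\ge\kappa^p\log(1/\epsilon)$. Algorithm 1 uses at most*

$$\kappa^p\Big(1+\frac1{H\epsilon}\Big)\log^2\frac1\epsilon\,\log\frac1\delta\tag{4.1}$$

*rollouts and $N\le\kappa^p\log(1/\epsilon)$ gradient steps. With probability at least $1-\delta$,*

$$J_H(\widehat{\mathbf K})-C_H^\star\le\epsilon,$$

*and every submitted policy satisfies $\max_{h\le H}\mathbb E\|x_h\|^2\le\kappa^p$.*

*Proof.* We choose $p_1$ first, then $p_2$, then $p$. Every requested accuracy is $\gtrsim\sqrt\epsilon$. Given $p_1$, we can thus take $p_2$ so large that Lemma 3.4 applies and $(1-\alpha)^L\le\zeta_2$. A large $p$ then ensures $H\ge\max\{8\ell,L\}$.

*Stationary part.* Let $r_n:=C(K^{(n)})-C(K^\star)$. We show that $K^{(n)}$ is stabilizing and $r_n\le\kappa(1-\gamma)^n$ as long as the estimates succeed. This holds for $n=0$, and it implies $K^{(n)}\in\mathcal K_0$.

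Write $\nabla:=\nabla C(K^{(n)})$. Since $\|\eta g_n\|_F\le\eta(\beta+1)=1/\beta$, Lemma 2.2 shows that $K^{(n+1)}$ is stabilizing and

$$\begin{aligned}r_{n+1}&\le r_n-\eta\langle\nabla,g_n\rangle+\tfrac\eta2\|g_n\|_F^2\\&=r_n-\tfrac\eta2\|\nabla\|_F^2+\tfrac\eta2\|g_n-\nabla\|_F^2\\&\le(1-2\gamma)r_n+\gamma(1-\gamma)^n\le\kappa(1-\gamma)^{n+1}.\end{aligned}$$

Apply Lemma 3.4 conditionally on the past at each stage. A union bound shows that all estimates in Steps 1 and 2 succeed with probability at least $1-\delta$. On this event, Lemma 2.2 gives $\|K^{(N)}-K^\star\|_F\le\zeta_1$. Lemmas 3.2 and 3.3 give the bound on the states.

*Boundary part.* Since $\zeta_1\le\zeta_2$, inequality (3.9) shows that Step 2 estimates the responses at $K^\star$ with error $\lesssim\zeta_2$. Lemma 3.6 recovers the boundary data with error $\lesssim\zeta_2$, up to scale and sign. Neither affects $\Delta_j$. Parts 1 and 2 of Lemma 3.1 now give

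$$\max_h\|\widehat K_h-K_h^\star\|\lesssim\zeta_2,\qquad \sum_h\|\widehat K_h-K_h^\star\|_F^2\lesssim H\zeta_1^2+\zeta_2^2+(1-\alpha)^{2L}.$$

By part 3,

$$J_H(\widehat{\mathbf K})-C_H^\star\lesssim\zeta_1^2+\zeta_2^2/H\le2\kappa^{-2p_1}\epsilon.$$

The implicit constants in these error bounds do not depend on $p_1$ or $p_2$. A large absolute $p_1$ therefore meets all smallness conditions and makes the error at most $\epsilon$.

*Number of rollouts.* Minimality of $N$ gives $N\lesssim\log(1/\epsilon)$ and $\tau_{N-j}^{-2}\lesssim(1-\gamma)^j/\epsilon$. By Lemma 3.4, Step 1 uses

$$\lesssim\sum_{j=1}^N\Big(1+\frac{\ell^2(1-\gamma)^j}{H\epsilon}\Big)\Big(j+\log\frac1\delta\Big)\lesssim\Big(N^2+\frac{\ell^2}{H\epsilon}\Big)\log\frac1\delta$$

rollouts. Step 2 uses $\lesssim\ell^2\zeta_2^{-2}\log(1/\delta)$. Their sum is bounded by (4.1). □

The next result, proved in Appendix C, treats two complementary cases. Part (a) removes the condition on $H$. Part (b) shows that, in the regime of [4], the improvement does not depend on submitting time-varying policies.

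**Proposition 4.2.** *Under Assumption 2.1, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from*

$$\lesssim\Big(1+\frac1{H\epsilon}\Big)\log^4\frac1\epsilon\,\log\frac1\delta$$

*rollouts in each of the following cases.*

*(a) $H\ge1$ is arbitrary, and the nonzero eigenvalues of $\Sigma_0$ are at least $1/\kappa$.*

*(b) $H\ge\kappa^p/\epsilon$ for a large enough absolute $p$, and all submitted policies and the output must be stationary.*

For any given system, the condition in (a) holds after enlarging $\kappa$.

**Remark 4.3** (Comparison with simple policy gradient)**.** In [4, Theorem 4.3], the smoothing radius $r$ and gradient accuracy $\zeta$ are of order $\sqrt\epsilon$. Each update then uses order $(r\zeta)^{-2}=\epsilon^{-2}$ rollouts, so reaching the floor costs $\widetilde O(H^2)$. With that budget, Theorem 4.1 gives error $\widetilde O(H^{-3})$.

The comparison concerns $H$ and $\epsilon$. We have not optimized the polynomial in $\kappa$, which includes the dimensions and $1/\|B\|$. Also, while the stationary gain is learned directly, the correction estimates model quantities from the costs.

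## 5 Lower bounds

Both bounds use the Bretagnolle–Huber inequality [10, Theorem 14.2]: if a test between two laws errs with probability at most $\delta$ under each, their Kullback–Leibler (KL) divergence is at least $\log(1/(4\delta))$. In this section, $H\ge2$ and $\delta<1/4$.

### 5.1 Learners that observe the states

**Theorem 5.1.** *Let $\epsilon\le1/100$. Suppose a learner runs $m$ episodes with arbitrary nonanticipating controls and observes all states and costs. If it returns an $\epsilon$-optimal gain sequence with probability $1-\delta$ on every instance of Assumption 2.1 with $\kappa=5$, then*

$$m\ge\frac{2\log(1/(4\delta))}{25H\epsilon}.$$

*Proof.* Take $d=2$, $k=1$, $x_0,w\sim N(0,I)$, $K^{(0)}=0$ and

$$A=\begin{pmatrix}0&0\\0&\theta\end{pmatrix},\quad B=f_1,\quad Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad R=1,\qquad\theta\in\{0,5\sqrt\epsilon\}.$$

Both instances satisfy Assumption 2.1 with $\kappa=5$. For $h<H$, the matrix $P_h^\star-Q$ is a multiple of $f_2f_2^\top$. Hence, for $h\le H-2$, we have $K_h^\star=(0,-\theta/3)$ and $R+B^\top P_{h+1}^\star B=3$.

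Since $\Sigma_h\succeq I$, equation (2.2) shows that the errors of any policy on the two instances sum to at least

$$\frac{H-1}H\cdot\frac32\cdot\frac{25\epsilon}9>2\epsilon.$$

The output therefore identifies $\theta$. Only the transitions of the second coordinate depend on $\theta$, and the controls do not affect them. By the chain rule, the KL divergence of the observations under $\theta=0$ from those under $\theta=5\sqrt\epsilon$ is $25mH\epsilon/2$. The bound follows. □

### 5.2 Learners that observe noisy expected costs

Consider an oracle that returns $J_H(\mathbf K)+N(0,1/H)$. It has the mean of $T/H$ and the same order of noise, but its variance carries no information.

**Proposition 5.2.** *Let $\epsilon\le1/(1296H)$. Suppose a learner makes $m$ queries to this oracle. Suppose also that, on every instance with $\kappa=5$, with probability $1-\delta$ it submits only policies with $\mathbb E\|x_H\|^2\le M$ and returns an $\epsilon$-optimal policy. Then*

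$$m\ge\frac{2\log(1/(4\delta))}{81M^2\epsilon}.$$

*Proof.* Take $d=3$, $k=1$, $x_0,w\sim N(0,I)$, $K^{(0)}=0$, $B=f_1$ and $R=1$. With $g=(1,\tfrac12,0)^\top$ and $Y=\operatorname{diag}(0,1,-1)$, set

$$A=f_2g^\top,\qquad Q_\theta=I+\theta(Y-A^\top YA),\qquad\theta\in\{0,9\sqrt{H\epsilon}\}.$$

Here $\theta\le1/4$, so $Q_\theta\succeq\frac7{16}I$, and both instances satisfy Assumption 2.1 with $\kappa=5$. Since $YB=0$ and $\operatorname{Tr}Y=0$, expected costs telescope:

$$J_H^\theta(\mathbf K)-J_H^0(\mathbf K)=-\frac\theta H\,\mathbb E[x_H^\top Yx_H].$$

The dynamics are the same in both instances, so we may stop the learner before any query that violates the state bound. Each remaining query contributes at most $81M^2\epsilon/2$ to the KL divergence.

On the other hand, $K_{H-2}^\star=-\theta g^\top/(4-2\theta)$ has norm at least $\theta/4$. By (2.2), the two errors of any policy sum to at least $81\epsilon/32>2\epsilon$. The output again identifies $\theta$, which proves the bound. □

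## 6 Conclusion

The number of rollouts needed for finite-horizon LQ control is $\widetilde\Theta(1+1/(H\epsilon))$, whether the learner sees whole trajectories or only total costs. For long horizons, this rate is attained by a stationary gain with a short terminal correction, recovered from the variance of the cost. The exact logarithmic factors and the best dependence on the dimensions remain open.

## A Perturbation of the boundary recursion

*Proof of Lemma 3.1.* Put $\bar P_j:=P_{H-j}^\star$ and $\bar F_j:=F-B\Delta_j$. By (2.1) and Lemma 2.1,

$$\bar F_j^\top\bar P_j\bar F_j\preceq\bar P_{j+1}-Q\preceq(1-\alpha)\bar P_{j+1}.\tag{A.1}$$

*Part 1.* By (3.1), $0\preceq D_{j+1}\preceq\bar F_j^\top D_j\bar F_j$. Also $D_1\preceq\kappa\|P\|\bar P_1$. Iterating (A.1) gives $\|D_j\|\lesssim(1-\alpha)^j$. Since $S-B^\top D_jB=R+B^\top\bar P_jB\succeq R$, we have $\|\Delta_j\|\lesssim\|D_j\|$.

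*Part 2.* On a ball of radius $\gtrsim1$ around $(\vartheta,D_j)$, the inverse in $\mathcal G$ has norm $\lesssim1$. So do the first two derivatives of $\mathcal G$ and $\mathcal D$. Both maps contain a factor $D$ in every term, so changing $\vartheta$ by $\zeta$ changes them by $\lesssim\zeta\|D\|$. Direct differentiation shows that the derivative of $\mathcal D_\vartheta$ at $D_j$ is $Y\mapsto\bar F_j^\top Y\bar F_j$.

Within this ball, $Y_j:=\widehat D_j-D_j$ therefore satisfies

$$\|Y_{j+1}-\bar F_j^\top Y_j\bar F_j\|\lesssim\|Y_j\|^2+\zeta\big(\|Y_j\|+\|D_j\|\big).$$

For $j\ge1$, let $y_j:=\|\bar P_j^{-1/2}Y_j\bar P_j^{-1/2}\|$. By (A.1), there is $1\le c\lesssim1$ such that $y_1\le c\zeta$ and, whenever $y_j+\zeta\le1/c$,

$$y_{j+1}\le\big(1-\alpha+c(y_j+\zeta)\big)y_j+c\zeta(1-\alpha)^j.$$

Set $c':=4c/\alpha$ and suppose $c(c'+1)\zeta\le\alpha/4$. Induction gives $y_j\le c'\zeta(1-\alpha/2)^j$, because $(1-3\alpha/4)c'+c=(1-\alpha/2)c'$. Finally, $\|\widehat\Delta_j-\Delta_j\|\lesssim\|Y_j\|+\zeta\|D_j\|$.

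*Part 3.* If the gain errors are sufficiently small, the first inequality of (A.1) gives

$$A_h^\top P_{h+1}^\star A_h\preceq P_h^\star-Q/2\preceq(1-\alpha)P_h^\star.$$

Thus $\operatorname{Tr}(P_{h+1}^\star\Sigma_{h+1})\le(1-\alpha)\operatorname{Tr}(P_h^\star\Sigma_h)+\operatorname{Tr}(PW)$. Since $P_h^\star\succeq Q$ for $h<H$, we get $\|\Sigma_h\|\lesssim1$ for these $h$. Now apply (2.2). □

## B Decoupling of the probes

*Proof of Lemma 3.3.* Put $\lambda:=\rho^{1/2}$ and $c:=\beta(\beta+\kappa)^2\rho^{-2}$. An interval of $n$ steps meets at most $n/(2\ell)+2$ probes. Splitting its closed-loop product at the probes bounds its norm by

$$\beta\rho^nc^{\,n/(2\ell)+2}\le\beta c^2\lambda^n\qquad\text{for }\ell\ge\ell_0:=\lceil\beta\log c\rceil.$$

The same bound holds with one probe or none. Hence all value matrices and second moments have norm $\lesssim1$, and $\|\mathbb Ex_h\|\lesssim\lambda^h$. This proves regularity.

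By (2.1), if two of these gain sequences agree for $n$ steps before time $h$, their second moments at $h$ differ by $\lesssim\lambda^n$. If they agree for $n$ steps from time $h$, the same holds for their value matrices.

Consider $h=2j\ell+t$ with $1\le j\le q$ and $-\ell\le t<\ell$. On $[2j\ell-2\ell+2,\,2j\ell+2\ell)\subset[0,H)$, the probing policy agrees with the shifted single probe. Its matrices $(P_h,\Sigma_h)$ thus differ from $(P_t^\circ,\Sigma_t^\circ)$ by $\lesssim\lambda^\ell$. Those of the unprobed policy differ from $(P_K,\Sigma_K)$ by $\lesssim\lambda^\ell$. Both state means have norm $\lesssim\lambda^\ell$.

At most $4\ell$ indices remain, namely $h<\ell$ and $(2q+1)\ell\le h\le H$. At each, the triples $(P_h,\Sigma_h,\mathbb Ex_h)$ of the probed and unprobed policies differ by $\lesssim\lambda^\ell$. By (3.5), the terms with $|t|\ge\ell$ in the response series also total $\lesssim\lambda^\ell$.

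The summands in (3.3) and (3.4) have Lipschitz constant $\lesssim1$ on these bounded sets. The differences of means and of variances therefore equal $q\mu_K$ and $q\nu_K$ up to errors $\lesssim q\ell\lambda^\ell\lesssim q\rho^{\ell/4}$. This proves (3.8).

For (3.9), telescoping gives

$$\|A_K^t-A_{\widetilde K}^t\|\le\beta^2\kappa\,t\rho^{t-1}\|K-\widetilde K\|.$$

The Lyapunov series then show that $P_K$ and $\Sigma_K$ have Lipschitz constant $\lesssim1$ on $\mathcal K_0$. By (3.5), the matrices $P_t^\circ-P_K$ and $\Sigma_t^\circ-\Sigma_K$ have norms and Lipschitz constants $\lesssim(1+|t|)\rho^{|t|}$. Each term of either response series is a polynomial in $P_K,\Sigma_K$ and these two differences, and it vanishes when both differences do. It therefore obeys the same Lipschitz bound. Summing over $t$ proves (3.9). □

## C Short horizons and stationary rollouts

*Proof of Proposition 4.2(a).* By Theorem 4.1, we may assume $H\lesssim\log(1/\epsilon)$. It then suffices to use $\lesssim H^2\epsilon^{-1}\log(H/\delta)$ rollouts. We choose the gains backward in time, as in [19].

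Take $\tau/\epsilon$ and then $\zeta^2/\tau$ to be sufficiently small fixed powers of $1/\kappa$. Suppose the gains after time $h$ have been chosen, with value matrices $\widehat P_s\preceq(1+\tau)P_s^\star$ for $s>h$. Use $K^{(0)}$ before time $h$, a gain $Y$ with $\|Y\|_F\le1$ at time $h$, and the chosen gains afterward. These policies are regular. Put

$$\bar S:=R+B^\top\widehat P_{h+1}B,\qquad\bar K:=\bar S^{-1}B^\top\widehat P_{h+1}A,\qquad M:=\Sigma_h\otimes\bar S.$$

In terms of $y=\operatorname{vec}Y$, the expected total cost is $y^\top My-2g^\top y$ plus a constant, where $g=M\operatorname{vec}\bar K$. Interpolation and median-of-means give $\widehat g$ and a symmetric $\widehat M$, both with error at most $\zeta$. This takes $\lesssim H\zeta^{-2}\log(H/\delta)$ rollouts and fails with probability at most $\delta/H$.

Set $\operatorname{vec}\widehat K_h:=(\widehat M+2\zeta I)^{-1}\widehat g$ and $z:=\operatorname{vec}(\widehat K_h-\bar K)$. Then $\|(\widehat M+2\zeta I)z\|\lesssim\zeta$. Since $\widehat M+2\zeta I\succeq\zeta I$, we get $\|z\|\lesssim1$ and hence $\|Mz\|\lesssim\zeta$. The nonzero eigenvalues of $M$ are at least $\kappa^{-2}$, so $z^\top Mz\lesssim\zeta^2$.

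For $h\ge1$, we have $\Sigma_h\succeq W$, so $\|z\|\lesssim\zeta$. Comparing the minimizer $\bar K$ with $K_h^\star$ gives

$$\widehat P_h\preceq P_h^\star+\tau(P_h^\star-Q)+\|\bar S\|\|z\|^2I\preceq(1+\tau)P_h^\star,$$

which continues the induction. For $h=0$, the same comparison gives

$$\operatorname{Tr}(\widehat P_0\Sigma_0)\le(1+\tau)\operatorname{Tr}(P_0^\star\Sigma_0)+z^\top Mz.$$

By (3.3), the final error is $\lesssim\tau C_H^\star+\zeta^2$. Since $C_H^\star\lesssim1$, it is at most $\epsilon$. □

*Proof of Proposition 4.2(b).* We run only Step 1 of Algorithm 1, with a different gradient estimator. Fix $K\in\mathcal K_0$ and $\Delta=e_if_j^\top$. Let $\psi(z):=C_H(K+z\Delta)$, a polynomial in $z$, and put $r:=1/(4\beta^2\kappa)$. For complex $|z|\le2r$, expanding the product gives

$$\|(A_K-zB\Delta)^t\|\le\beta(\rho+\beta\kappa|z|)^t\le\beta\big(1-\tfrac1{2\beta}\big)^t.$$

Thus $|\psi|\lesssim1$ on this disc, and the policies with real $z$ in it are regular. By Cauchy's estimates, the Taylor polynomial $\psi_s$ of degree $s$ satisfies $|\psi-\psi_s|\lesssim2^{-s}$ on $[-r,r]$.

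Riesz's formula [17] states that every trigonometric polynomial $v$ of degree at most $s$ satisfies

$$v'(0)=\sum_{j=1}^{2s}c_jv(\theta_j),\qquad\theta_j=\frac{(2j-1)\pi}{2s},\qquad c_j=\frac{(-1)^{j+1}}{4s\sin^2(\theta_j/2)},$$

where $\sum_j|c_j|=s$. Apply it to $v(\theta)=\psi_s(r\sin\theta)$. Then $2s$ values of $\psi$ with error $\zeta$ give $\psi'(0)$ with error $\lesssim s(\zeta+2^{-s})$.

On $\mathcal K_0$, we have $\|\nabla C_H-\nabla C\|_F\lesssim1/H$ by [4, Lemma 3.3 and (A.9)]. This is at most $\tau_n/2$ when $H\ge\kappa^p/\epsilon$. Gradient accuracy $\tau_n$ is therefore achieved with $s\lesssim\log(1/\epsilon)$ and $\zeta\gtrsim\tau_n/s$. Since $\operatorname{Var}(T/H)\lesssim1/H$, the total number of rollouts is

$$\lesssim s\sum_{j=1}^N\Big(1+\frac{s^2(1-\gamma)^j}{H\epsilon}\Big)\Big(j+\log\frac s\delta\Big)\lesssim\log^4\frac1\epsilon\,\log\frac1\delta.$$

As in Theorem 4.1, with probability $1-\delta$ we have $K^{(N)}\in\mathcal K_0$ and $\|K^{(N)}-K^\star\|_F\le\zeta_1$. Its state second moments are $\lesssim1$. By (2.2) and Lemma 3.1(1), its error is $\lesssim\zeta_1^2+1/H$, which is at most $\epsilon$ for large enough $p_1$ and $p$. □
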